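# Nesterov inertia for SP-forward–backward algorithms with long stepsizes or linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SP-forward–backward algorithm of Yatakoat, Suantai and Hanjing minimizes the sum of two convex functions on a Hilbert space by one inertial extrapolation followed by three relaxed forward–backward steps. Its weak convergence was proved for summable inertial parameters, without a rate. Assuming that a minimizer exists, we show that suitable relaxation parameters allow the full inertia of FISTA.

Suppose first that the gradient is $L$-Lipschitz and the relaxation parameters are $(\beta,1,\frac{1+\beta}{2})$ with $\frac23\le\beta\le1$. For every stepsize $c\le\frac{10}{3(1+\beta)L}$, the iterates converge weakly and the objective error is $O(1/n^2)$. With $\beta=\frac23$ this covers all $c\le 2/L$, whereas FISTA can diverge for $c>\frac{4}{3L}$. For each such $\beta$, divergence can occur at a stepsize 6% above our bound.

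We also treat a variant with a warm-started linesearch and restarts, in which one of the three relaxation parameters is at least twice the linesearch tolerance. It converges weakly when the gradient is uniformly continuous on bounded sets, and has rate $O(1/n^2)$ when the gradient is Lipschitz on bounded sets.

**MSC:** 47J25; 65K05; 90C25

**Keywords:** Convex minimization; Forward–backward algorithms; SP-iteration; Nesterov acceleration; Linesearch

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We study the problem

$$\underset{x\in\mathcal H}{\text{minimize}}\ \ \Psi(x):=\psi_1(x)+\psi_2(x),\tag{1}$$

where $\psi_1:\mathcal H\to\mathbb R$ is convex and differentiable, and $\psi_2:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The solution set $\Omega$ is always assumed nonempty. For every $c>0$, it is the fixed point set of the forward–backward operator

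$$T_c:=\operatorname{prox}_{c\psi_2}(I-c\nabla\psi_1).$$

In 2009, Beck and Teboulle [5] introduced FISTA for an $L$-Lipschitz gradient:

$$x_{n+1}=T_c\big(x_n+\alpha_n(x_n-x_{n-1})\big),\qquad 0<c\le1/L,$$

with

$$t_1=1,\quad\alpha_1=0,\qquad t_n=\frac{1+\sqrt{1+4t_{n-1}^2}}2,\quad\alpha_n=\frac{t_{n-1}-1}{t_n}\quad(n\ge2).\tag{2}$$

Its objective error is $O(1/n^2)$. Weak convergence of the iterates was proved by Chambolle and Dossal [8] for a modification of (2). Convergence for (2) itself was obtained in 2025 by Jang and Ryu [11] and by Boţ, Fadili and Nguyen [7].

In 2016, Bello Cruz and Nghia [6] selected the stepsize without using $L$.

> **Linesearch**$(x,\sigma,\tau,\delta)$. Return the largest $c\in\{\sigma,\sigma\tau,\sigma\tau^2,\dots\}$ such that
> $$c\,\|\nabla\psi_1(T_cx)-\nabla\psi_1(x)\|\le\delta\,\|T_cx-x\|.$$

Here $\sigma>0$, $\tau\in(0,1)$ and $\delta\in(0,1/2)$. Related linesearches under uniform continuity assumptions were analyzed by Salzo [15].

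In 2022, Yatakoat, Suantai and Hanjing [19] combined inertia with the SP-iteration of [14]:

$$\begin{aligned}u_n&=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n&=(1-\beta_n)u_n+\beta_nT_{c_n^1}u_n,\\ y_n&=(1-\gamma_n)v_n+\gamma_nT_{c_n^2}v_n,\\ x_{n+1}&=(1-\theta_n)y_n+\theta_nT_{c_n^3}y_n.\end{aligned}\tag{3}$$

They proved weak convergence when $\beta_n\in[a,b]\subset(0,1)$, $\gamma_n,\theta_n\in[0,1]$, $\alpha_n\ge0$ and $\sum\alpha_n<\infty$. Their Theorem 3.1 uses a common stepsize $c_n\to c\in(0,2/L)$. Their Theorem 4.2 uses the linesearch and a uniformly continuous gradient. Summability excludes (2), and neither theorem gives a rate.

The general theory of inertial fixed point iterations does not close this gap. For one relaxed step with constant parameters, Maulén, Fierro and Peypouquet [12] require $\beta(1-\alpha+2\alpha^2)<(2-cL/2)(1-\alpha)^2$, so $\beta$ must vanish as $\alpha\to1$; see also Attouch and Cabot [2]. Fast rates for relaxed inertial steps were obtained in [3] when $\psi_1=0$. Tight estimates for the proximal gradient method without inertia are studied in [17, 18]. Those estimates compare the iterates with a minimizer, whereas acceleration also requires a comparison with the preceding iterate.

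Our approach is to treat the three steps of (3) as one block. In Section 3 we prove that, for a family of relaxation parameters, the block satisfies the basic inequality behind FISTA at stepsizes for which a single step does not. This gives weak convergence and the rate $O(1/n^2)$ on the whole stepsize range of [19, Theorem 3.1]. To our knowledge, this is the first such result for (3). In Section 4 we obtain a linesearch version, in which two of the three relaxation parameters are arbitrary in $[0,1]$.

Our theorems restrict the relaxation parameters more than [19] does, so they do not contain its results for summable inertia. Proposition 3.4 shows that an additional restriction is unavoidable under (2).

## 2 Preliminaries

Write $\Delta(x):=\Psi(x)-\min\Psi$, and let $\omega_w(x_n)$ be the set of weak cluster points of $\{x_n\}$. By the definition of the proximity operator,

$$x-T_cx-c\nabla\psi_1(x)\in c\,\partial\psi_2(T_cx).\tag{4}$$

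We also use the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\qquad t\in\mathbb R.\tag{5}$$

A *block* with stepsizes $c^1,c^2,c^3>0$ and relaxation parameters $b_1,b_2,b_3\in[0,1]$, started at $a_0\in\mathcal H$, consists of the points

$$w_j=T_{c^j}a_{j-1},\qquad g_j=a_{j-1}-w_j,\qquad a_j=a_{j-1}-b_jg_j\qquad(j=1,2,3).$$

We put $s=b_1+b_2+b_3$. Iteration $n$ of (3) is a block with $(a_0,a_1,a_2,a_3)=(u_n,v_n,y_n,x_{n+1})$ and with $s$ equal to $s_n:=\beta_n+\gamma_n+\theta_n$. For every $p\in\mathcal H$,

$$b_j\langle g_j,a_{j-1}-p\rangle=\tfrac12\big(\|a_{j-1}-p\|^2-\|a_j-p\|^2\big)+\tfrac12b_j^2\|g_j\|^2.\tag{6}$$

**Lemma 2.1** ([4, Theorem 18.15]). *If $f:\mathcal H\to\mathbb R$ is convex and has an $\ell$-Lipschitz gradient, then for all $x,y\in\mathcal H$,*

$$\frac1{2\ell}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\ell2\|x-y\|^2.$$

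**Lemma 2.2** ([10]; see [19, Lemma 2.3]). *For $x\in\mathcal H$ and $0<c\le c'$,*

$$\|x-T_cx\|\le\|x-T_{c'}x\|\le\frac{c'}c\|x-T_cx\|.$$

Given sequences $\{x_n\},\{u_n\}\subset\mathcal H$ and $\{t_n\}\subset[1,\infty)$, define

$$z_n=x_n+t_n(u_n-x_n),\qquad z_n^+=x_n+t_n(x_{n+1}-x_n).$$

By (5), for every $p\in\mathcal H$,

$$\begin{aligned}\|z_n-p\|^2-\|z_n^+-p\|^2={}&t_n(t_n-1)\big(\|u_n-x_n\|^2-\|x_{n+1}-x_n\|^2\big)\\&+t_n\big(\|u_n-p\|^2-\|x_{n+1}-p\|^2\big).\end{aligned}\tag{7}$$

In scheme (3), the choice $\alpha_{n+1}=(t_n-1)/t_{n+1}$ gives $z_{n+1}=z_n^+$.

The next lemma rests on the idea of [7, 11] of subtracting the energies attached to two minimizers. We give a version that allows restarts.

**Lemma 2.3.** *Let $e_n,e_n^+\ge0$ satisfy*

$$e_n^++\tfrac12\|z_n^+-p\|^2\le e_n+\tfrac12\|z_n-p\|^2\qquad\text{for all }n\ge1,\ p\in\Omega.\tag{8}$$

*Suppose that, for each $n$, one of the following holds:*

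* (a) *$z_{n+1}=z_n^+$ and $e_{n+1}\le e_n^+$;*
* (b) *$z_{n+1}=x_{n+1}$ and $e_{n+1}=0$.*

*Then, for $p\in\Omega$, the numbers $e_n^+$, $\frac12\|x_n-p\|^2$ and $\frac12\|u_n-p\|^2$ are at most*

$$M(p):=\max\big\{e_1+\tfrac12\|z_1-p\|^2,\ \tfrac12\|x_1-p\|^2\big\}.$$

*If moreover $\omega_w(x_n)\subset\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Fix one valid alternative for each $n$. Let $E_n^+$ and $E_n$ be the left and right sides of (8). Define

$$M_1=M(p),\qquad M_n^+=(1-t_n^{-1})M_n+t_n^{-1}E_n^+,$$

and put $M_{n+1}=M_n^+$ in case (a) and $M_{n+1}=\frac12\|x_{n+1}-p\|^2$ in case (b). Let $d(p)=M(p)-\frac12\|x_1-p\|^2\ge0$. We claim that

$$E_n\le M_n,\qquad M_n=\tfrac12\|x_n-p\|^2+r_n+\pi_nd(p),\tag{9}$$

where $r_n,\pi_n\ge0$ do not depend on $p$.

This holds for $n=1$ with $r_1=0$ and $\pi_1=1$. If it holds for $n$, then $E_n^+\le M_n^+\le M_n$. Since $x_{n+1}=(1-t_n^{-1})x_n+t_n^{-1}z_n^+$, identity (5) gives

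$$M_n^+=\tfrac12\|x_{n+1}-p\|^2+r_n^++(1-t_n^{-1})\pi_nd(p),$$

with $r_n^+\ge0$ independent of $p$. Hence (9) holds for $n+1$ in case (a). In case (b) it holds with $r_{n+1}=\pi_{n+1}=0$. In both cases $M_{n+1}\le M_n$ and $\pi_{n+1}\le\pi_n$.

The bounds follow, because $u_n$ is a convex combination of $x_n$ and $z_n$. Also, $\{M_n\}$ and $\{\pi_n\}$ converge. Subtracting the identities in (9) for $p,q\in\Omega$ shows that $\langle x_n,p-q\rangle$ converges. If $p$ and $q$ are both weak cluster points, this forces $\|p-q\|^2=0$. ∎

## 3 The SP-forward–backward splitting with long stepsizes

In this section $\nabla\psi_1$ is $L$-Lipschitz.

> **Algorithm 1** (SP-FBS, [19]). Choose $x_0,x_1\in\mathcal H$ and iterate (3) with $c_n^1=c_n^2=c_n^3=c_n$.

The key estimate is the following. Its proof combines instances of Lemma 2.1 with suitable weights, as in the performance estimation method [9, 17].

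**Lemma 3.1.** *Let $\frac23\le\beta\le1$ and $0<c\le\frac{10}{3(1+\beta)L}$. Every block with common stepsize $c$ and $(b_1,b_2,b_3)=(\beta,1,\frac{1+\beta}2)$ satisfies $a_3\in\operatorname{dom}\psi_2$ and*

$$sc\big[\Psi(a_3)-\Psi(p)\big]\le\tfrac12\|a_0-p\|^2-\tfrac12\|a_3-p\|^2\qquad\text{for all }p\in\operatorname{dom}\psi_2.\tag{10}$$

*Proof.* Put $f=c\psi_1$, $k=c\psi_2$, and

$$\varepsilon=1-\beta,\qquad m=1+\beta,\qquad\theta=\frac m2,\qquad\ell=\frac{10}{3m}.$$

Then $s=3\theta$, $s\ell=5$, and $\nabla f$ is $\ell$-Lipschitz. Set

$$d_j=\nabla f(a_j),\qquad\xi=d_0-d_1,\qquad\eta=d_1-d_2.$$

By (4), $q_j:=g_j-d_{j-1}\in\partial k(w_j)$. Since $b_2=1$,

$$a_2=w_2,\qquad a_3=(1-\theta)w_2+\theta w_3,\qquad w_1-w_2=g_2-\varepsilon g_1,\qquad w_2-w_3=g_3.$$

In particular, $a_3\in\operatorname{dom}\psi_2$.

*Step 1: a lower bound at $p$.* Lemma 2.1 and the subgradient inequality give

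$$\begin{aligned}(f+k)(p)\ge{}&f(a_{j-1})+k(w_j)-\langle d_{j-1},g_j\rangle+\|g_j\|^2\\&+\langle g_j,p-a_{j-1}\rangle+\frac1{2\ell}\|\nabla f(p)-d_{j-1}\|^2.\end{aligned}$$

The minimum of $\sum_jb_j\|d-d_{j-1}\|^2$ over $d\in\mathcal H$ is

$$W:=\frac1s\big(\beta\|\xi\|^2+\theta\|\eta\|^2+\beta\theta\|\xi+\eta\|^2\big).$$

Multiplying the three inequalities by $b_j$, adding them and using (6), we obtain

$$s(f+k)(p)+\tfrac12\|a_0-p\|^2-\tfrac12\|a_3-p\|^2\ge\Lambda,$$

where

$$\Lambda:=\sum_{j=1}^3b_j\Big[f(a_{j-1})+k(w_j)-\langle d_{j-1},g_j\rangle+\Big(1-\frac{b_j}2\Big)\|g_j\|^2\Big]+\frac W{2\ell}.$$

It remains to show that $\Lambda\ge s(f+k)(a_3)$.

*Step 2: reduction to a quadratic form.* Let $\rho=m(1-3\varepsilon)/4$, so that $0\le\rho\le\frac12\le\beta$. The following inequalities come from Lemma 2.1 and the subgradient inequality. We multiply each by the nonnegative weight shown on its right.

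$$\begin{aligned}
f(a_0)-f(a_1)&\ge\beta\langle d_1,g_1\rangle+\tfrac1{2\ell}\|\xi\|^2&&[\beta-\rho]\\
f(a_1)-f(a_2)&\ge\langle d_2,g_2\rangle+\tfrac1{2\ell}\|\eta\|^2&&[m-\rho]\\
f(a_0)-f(a_2)&\ge\langle d_2,\beta g_1+g_2\rangle+\tfrac1{2\ell}\|\xi+\eta\|^2&&[\rho]\\
f(a_2)-f(a_3)&\ge\theta\langle d_2,g_3\rangle-\tfrac\ell2\theta^2\|g_3\|^2&&[s]\\
k(w_1)-k(w_2)&\ge\langle g_2-d_1,g_2-\varepsilon g_1\rangle&&[\beta]\\
k(w_2)-k(w_3)&\ge\langle g_3-d_2,g_3\rangle&&[\theta(s-1)]
\end{aligned}$$

Since $k(a_3)\le(1-\theta)k(w_2)+\theta k(w_3)$, the weighted sum of the left sides is at most

$$\sum_jb_j\big[f(a_{j-1})+k(w_j)\big]-s(f+k)(a_3).$$

Insert this into $\Lambda-s(f+k)(a_3)$. The terms $\langle d_2,g_3\rangle$ cancel. The coefficient of $\|g_3\|^2$ is

$$\theta\Big(1-\frac\theta2\Big)+\theta(s-1)-\frac{s\ell\theta^2}2=\theta(s-3\theta)=0.$$

What remains is

$$\begin{aligned}\Lambda-s(f+k)(a_3)\ge{}&\beta\Big(1-\frac\beta2\Big)\|g_1\|^2+\Big(\beta+\frac12\Big)\|g_2\|^2-\beta\varepsilon\langle g_1,g_2\rangle\\&-\beta\langle\xi,g_1\rangle-m\langle\eta,g_2\rangle+\rho\Big\langle\eta,\frac\xi\ell-\beta g_1\Big\rangle\\&+\frac{\beta\|\xi\|^2+m\|\eta\|^2+W}{2\ell}.\end{aligned}\tag{11}$$

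Monotonicity of $\partial k$ gives

$$0\le\langle q_1-q_2,w_1-w_2\rangle=\langle g_1-g_2-\xi,\ g_2-\varepsilon g_1\rangle.$$

Subtract one quarter of this quantity from the right side of (11), and call the result $Q$. It suffices to prove that $Q\ge0$.

*Step 3: nonnegativity.* Put $r=m\eta$. Then

$$Q=(1-3\varepsilon)^2Q_0+6\varepsilon(1-3\varepsilon)Q_1+9\varepsilon^2Q_2,\tag{12}$$

where the four quadratic forms have the following coefficients.

| Term | $Q$ | $Q_0$ | $Q_1$ | $Q_2$ |
|---|---|---|---|---|
| $\lVert g_1\rVert^2$ | $(2+\varepsilon-2\varepsilon^2)/4$ | $1/2$ | $13/24$ | $19/36$ |
| $\lVert g_2\rVert^2$ | $7/4-\varepsilon$ | $7/4$ | $19/12$ | $17/12$ |
| $\lVert\xi\rVert^2$ | $(5-7\varepsilon+2\varepsilon^2)/10$ | $1/2$ | $23/60$ | $13/45$ |
| $\lVert r\rVert^2$ | $1/5$ | $1/5$ | $1/5$ | $1/5$ |
| $\langle g_1,g_2\rangle$ | $-(1+5\varepsilon-4\varepsilon^2)/4$ | $-1/4$ | $-11/24$ | $-5/9$ |
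| $\langle g_1,\xi\rangle$ | $-1+3\varepsilon/4$ | $-1$ | $-7/8$ | $-3/4$ |
| $\langle g_1,r\rangle$ | $-(1-4\varepsilon+3\varepsilon^2)/4$ | $-1/4$ | $-1/12$ | $0$ |
| $\langle g_2,\xi\rangle$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $\langle g_2,r\rangle$ | $-1$ | $-1$ | $-1$ | $-1$ |
| $\langle\xi,r\rangle$ | $(10-25\varepsilon+9\varepsilon^2)/40$ | $1/4$ | $7/48$ | $1/15$ |

Completing squares gives

$$\begin{aligned}
Q_0={}&\tfrac15\big\|r-\tfrac52g_2-\tfrac58(g_1-\xi)\big\|^2+\tfrac12\big\|g_2-\tfrac78(g_1-\xi)\big\|^2+\tfrac5{128}\|g_1-\xi\|^2,\\[2pt]
Q_1={}&\tfrac15\big\|r-\tfrac52g_2-\tfrac5{24}g_1+\tfrac{35}{96}\xi\big\|^2+\tfrac13\big\|g_2-g_1+\tfrac{59}{64}\xi\big\|^2\\&+\tfrac{115}{576}\big\|g_1-\tfrac{53}{92}\xi\big\|^2+\tfrac{10181}{1413120}\|\xi\|^2,\\[2pt]
Q_2={}&\tfrac15\big\|r-\tfrac52g_2+\tfrac16\xi\big\|^2+\tfrac16\big\|g_2-\tfrac53g_1+\tfrac54\xi\big\|^2\\&+\tfrac7{108}\big\|g_1-\tfrac37\xi\big\|^2+\tfrac{37}{3360}\|\xi\|^2.
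\end{aligned}$$

Since $0\le\varepsilon\le\frac13$, the weights in (12) are nonnegative. Hence $Q\ge0$. ∎

We can now prove the main theorem. Describing the inertia through a general sequence $\{t_n\}$ follows [1, 16].

**Theorem 3.2.** *Let $\{x_n\}$ be generated by Algorithm 1, and put $h_n=s_nc_n$. Assume that:*

* (C1) *$\beta_n\in[\frac23,1]$, $\gamma_n=1$ and $\theta_n=\frac{1+\beta_n}2$;*
* (C2) *$\inf_nc_n>0$ and $c_n\le\frac{10}{3(1+\beta_n)L}$;*
* (C3) *there is $\{t_n\}\subset[1,\infty)$ such that, for $n\ge2$,*
$$\alpha_n=\frac{t_{n-1}-1}{t_n},\qquad\zeta_n:=h_{n-1}t_{n-1}^2-h_nt_n(t_n-1)\ge0;$$
* (C4) *$t_n\to\infty$ or $\inf_n\zeta_n>0$.*

*Then:*

(i) *$\Delta(x_{n+1})=O(1/t_n^2)$. If $t_1=1$ and $\alpha_1=0$, then*
$$\Delta(x_{n+1})\le\frac{\operatorname{dist}(x_1,\Omega)^2}{2h_nt_n^2}\qquad(n\ge1).$$

(ii) *$\Psi(x_n)\to\min\Psi$, and $\{x_n\}$ converges weakly to a point of $\Omega$.*

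*Proof.* (i) Let $n\ge2$, so that $x_n\in\operatorname{dom}\psi_2$. Apply (10) to iteration $n$, first at the point $x_n$ with weight $t_n(t_n-1)$, and then at $p\in\Omega$ with weight $t_n$. Adding and using (7), we obtain (8) with

$$e_n^+=h_nt_n^2\Delta(x_{n+1}),\qquad e_n=h_nt_n(t_n-1)\Delta(x_n).$$

By (C3),

$$z_{n+1}=z_n^+,\qquad e_{n+1}=e_n^+-\zeta_{n+1}\Delta(x_{n+1})\le e_n^+.\tag{13}$$

Lemma 2.3, started at index 2, shows that $\{e_n^+\}$ is bounded. Since $\inf_n h_n>0$, the first claim follows.

If $t_1=1$ and $\alpha_1=0$, then (10) at $p$ gives (8) for $n=1$, with $e_1=0$ and $z_1=x_1$. Hence $e_n^+\le\frac12\|x_1-p\|^2$ for all $n$ and all $p\in\Omega$.

(ii) Summing (8) and using (13) gives $\sum_{n\ge2}\zeta_n\Delta(x_n)<\infty$. Together with (i), this shows that $\Delta(x_n)\to0$ under either alternative of (C4). As $\Psi$ is weakly lower semicontinuous, $\omega_w(x_n)\subset\Omega$. Lemma 2.3 finishes the proof. ∎

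**Corollary 3.3.** *Let $c_n=c$ be any stepsize in $(0,2/L]$, let $(\beta_n,\gamma_n,\theta_n)=(\frac23,1,\frac56)$, and let $\alpha_n$ be given by (2). Then the sequence generated by Algorithm 1 converges weakly to a point of $\Omega$, and*

$$\Psi(x_{n+1})-\min\Psi\le\frac{4\operatorname{dist}(x_1,\Omega)^2}{5c\,(n+1)^2}.$$

*Weak convergence also holds for every constant inertial parameter $\alpha\in[0,1)$.*

*Proof.* Here $h_n=5c/2$. Rule (2) gives $\zeta_n=0$ and $t_n\ge(n+1)/2$. For constant $\alpha$, take $t_n=1/(1-\alpha)$, which gives $\zeta_n=h_nt_n$. ∎

These relaxation parameters are admissible in [19, Theorem 3.1]. For them, summable inertia is thus replaced by the inertia of FISTA without any loss in the stepsize range.

The next result shows how little room is left. The linear calculation in (i) is familiar for one step with constant inertia; see [12, Example 10].

**Proposition 3.4.** *Consider Algorithm 1 on $\mathcal H=\mathbb R$ with constant $c,\beta,\gamma,\theta$ and with inertia (2).*

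(i) *If $\chi:=(1-\beta cL)(1-\gamma cL)(1-\theta cL)<-\frac13$, then $|x_n|\to\infty$ for $\psi_1(x)=\frac L2x^2$, $\psi_2=0$ and $x_1=1$.*

(ii) *Under (C1), this happens whenever $c\ge1.06\cdot\frac{10}{3(1+\beta)L}$. For $\beta=1$, it happens whenever $cL>1+3^{-1/3}\approx1.693$.*

(iii) *For $\beta=\gamma=\theta=1$, inequality (10) holds for all problems (1) with an $L$-Lipschitz gradient if and only if $cL\le\frac53$.*

*Proof.* (i) We have $x_2=\chi$ and $x_{n+1}=\chi\big((1+\alpha_n)x_n-\alpha_nx_{n-1}\big)$. The signs therefore alternate, and for $n\ge2$,

$$|x_{n+1}|=|\chi|\big((1+\alpha_n)|x_n|+\alpha_n|x_{n-1}|\big).$$

Since $\alpha_n\to1$, there is $\kappa>1$ such that $|x_{n+1}|\ge\kappa\min\{|x_n|,|x_{n-1}|\}>0$ for all large $n$. Hence $|x_n|\to\infty$.

(ii) At $cL=\frac{53}{15(1+\beta)}$, all three factors of $\chi$ are negative, and they decrease as $c$ increases. At this value,

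$$-\chi=\frac{23}{30}\Big[\Big(\frac{53}{15}\Big)^2\frac\beta{(1+\beta)^2}-\frac{38}{15}\Big]>0.35,$$

because $\beta/(1+\beta)^2\ge6/25$. For $\beta=1$ we have $\chi=(1-cL)^3$.

(iii) Sufficiency is Lemma 3.1. For necessity, let $cL>1$ and take $\psi_1(x)=\frac L2\max\{x,0\}^2$, $\psi_2=0$, $a_0=1$ and $p=\frac13$. Then $a_3=1-cL$, and (10) reads $-cL/6\le cL(4-3cL)/6$. This is equivalent to $cL\le\frac53$. ∎

**Remark 3.5.** Taking $(\beta,\gamma,\theta)=(1,0,0)$ in (i) shows that FISTA can diverge for every $c>\frac4{3L}$. The longer stepsizes of Theorem 3.2 are therefore an effect of the three-step block. Taking $\beta=\gamma=\theta=0.99$ and $c=1.8/L$ shows that the other hypotheses of [19, Theorem 3.1] do not suffice under (2).

**Remark 3.6.** At $c=2/L$, the bound of Corollary 3.3 is one fifth of the standard FISTA bound [5] after the same number of iterations. Each iteration uses three evaluations of $T_c$, however. Per evaluation, the FISTA bound remains asymptotically smaller by a factor $9/5$.

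## 4 The SP-forward–backward splitting with linesearch and restart

We now replace the Lipschitz assumption by the following one.

* (B) $\nabla\psi_1$ is uniformly continuous on bounded sets.

In particular, $\nabla\psi_1$ is bounded on bounded sets. Algorithm 2 differs from the linesearch algorithm of [19] in two ways. Each linesearch starts from the last accepted stepsize, as in [5, 6]. The inertia is also restarted, a device used in [13]; here a restart follows each reduction of the stepsize.

> **Algorithm 2** (SP-FBSL with restart). Choose $x_0=x_1\in\mathcal H$, $c_0^3=\sigma>0$, $\tau\in(0,1)$ and $\delta\in(0,1/2)$. Iterate (3) with
> $$\begin{aligned}c_n^1&=\text{Linesearch}(u_n,c_{n-1}^3,\tau,\delta),\\ c_n^2&=\text{Linesearch}(v_n,c_n^1,\tau,\delta),\\ c_n^3&=\text{Linesearch}(y_n,c_n^2,\tau,\delta).\end{aligned}$$
> If $n=1$ or $c_{n-1}^3<c_{n-2}^3$, *restart*: take $t_n=1$ and $\alpha_n=0$. Otherwise take
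> $$t_n=\frac{1+\sqrt{1+4s_{n-1}t_{n-1}^2/s_n}}2,\qquad\alpha_n=\frac{t_{n-1}-1}{t_n}.\tag{14}$$

**Lemma 4.1.** *Under (B), the linesearch terminates at every $x\in\mathcal H$. If $c$ is the accepted stepsize, $w=T_cx$ and $g=x-w$, then*

$$c\Delta(q)\ge c\Delta(w)+\langle g,q-x\rangle+(1-\delta)\|g\|^2\qquad\text{for all }q\in\mathcal H.\tag{15}$$

*Proof.* These facts are essentially in [6]. We prove them because $x$ may lie outside $\operatorname{dom}\psi_2$.

Suppose that every trial stepsize $c$ is rejected. By Lemma 2.2, the points $T_cx$ stay bounded as $c\downarrow0$. The rejection inequality

$$\delta\|x-T_cx\|<c\|\nabla\psi_1(T_cx)-\nabla\psi_1(x)\|$$

first gives $T_cx\to x$, and then $(x-T_cx)/c\to0$. By (4) and the closedness of the graph of $\partial\Psi$, we get $0\in\partial\Psi(x)$. But then $T_cx=x$, and the first trial is accepted. This is a contradiction.

For an accepted stepsize, convexity and the linesearch test give

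$$c\big[\psi_1(w)-\psi_1(x)-\langle\nabla\psi_1(x),w-x\rangle\big]\le\delta\|g\|^2.\tag{16}$$

Combining (16) with the gradient inequality for $\psi_1$ at $x$ and with (4) proves (15). ∎

Relaxed iterates need not lie in $\operatorname{dom}\psi_2$. As in [3], we measure them by Moreau envelopes. Put $\lambda=1-2\delta$ and

$$V_{c,\mu}(x)=\min_{q\in\mathcal H}\Big\{c\Delta(q)+\frac1{2\mu}\|x-q\|^2\Big\},\qquad V_c=V_{c,\lambda}.$$

These functions are convex, continuous and nonnegative, and they vanish exactly on $\Omega$. Moreover, $V_{c,\mu}$ is nondecreasing in $c$, while $V_{c,\mu}/c$ is nonincreasing in $c$.

**Lemma 4.2.** *Consider a block with $c^1\ge c^2\ge c^3$, each of whose steps satisfies (15). Assume that $\max_jb_j\ge2\delta$. Put*

$$F_j=c^j\Delta(w_j),\qquad\varphi_j=F_j+\tfrac12(1-b_j)\|g_j\|^2,\qquad\Phi=\frac1s\sum_{j=1}^3b_j\varphi_j.$$

*Then:*

(i) *$F_j\le V_{c^j}(a_{j-1})$ and $V_{c^j}(a_j)\le V_{c^j}(a_{j-1})$.*

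(ii) *For $p\in\Omega$, we have $\|a_j-p\|\le\|a_{j-1}-p\|$ and $F_j+\frac12\|g_j\|^2\le\|g_j\|\,\|a_{j-1}-p\|$.*

(iii) *For $p\in\mathcal H$, we have $s\big[\Phi-V_{c^1}(p)\big]\le\frac12\|a_0-p\|^2-\frac12\|a_3-p\|^2$.*

(iv) *$F_3\le\Phi$ and $V_{c^3}(a_3)\le\Phi$.*

*Proof.* Let $\mu\in(0,1]$. Adding $\|p-q\|^2/(2\mu)$ to (15) and minimizing over $q$ gives

$$V_{c^j,\mu}(p)\ge F_j+\langle g_j,p-a_{j-1}\rangle+\Big(1-\delta-\frac\mu2\Big)\|g_j\|^2.\tag{17}$$

In particular, $F_j\le V_{c^j,\mu}(a_{j-1})$. By convexity,

$$V_{c^j,\mu}(a_j)\le(1-b_j)V_{c^j,\mu}(a_{j-1})+b_jF_j\le V_{c^j,\mu}(a_{j-1}).\tag{18}$$

This proves (i). For $\mu=\lambda$, the last coefficient in (17) is $\frac12$. Hence (6) yields

$$b_j\big[\varphi_j-V_{c^j}(p)\big]\le\tfrac12\|a_{j-1}-p\|^2-\tfrac12\|a_j-p\|^2.$$

Taking $p\in\Omega$ here and in (17) gives (ii). Summing over $j$ gives (iii).

For (iv), let $S_0=0$ and $S_j=b_1+\dots+b_j$. We claim that if $S_j\ge1-\mu$, then

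$$S_jV_{c^j,\mu}(a_j)\le S_{j-1}V_{c^j,\mu}(a_{j-1})+b_j\varphi_j.\tag{19}$$

The case $S_j=0$ is trivial. If $0<S_j\le1$, write

$$a_j=\frac{S_{j-1}}{S_j}a_{j-1}+\frac{b_j}{S_j}\big(w_j+(1-S_j)g_j\big).$$

Since $(1-S_j)^2\le\mu(1-b_j)$, the value of $V_{c^j,\mu}$ at $w_j+(1-S_j)g_j$ is at most $\varphi_j$. Convexity then gives (19). If $S_j>1$, add the first inequality of (18) to $S_j-1$ times the inequality $V_{c^j,\mu}(a_j)\le V_{c^j,\mu}(a_{j-1})$. This proves the claim.

With $\mu=1$, inequality (19) applies at every step. Since the stepsizes are nonincreasing, (17) and (19) give, for $i=1,2,3$,

$$S_{i-1}\Big(F_i+\frac\lambda2\|g_i\|^2\Big)\le S_{i-1}V_{c^i,1}(a_{i-1})\le\sum_{j<i}b_j\varphi_j.\tag{20}$$

For $i=3$, together with $F_3\le\varphi_3$, this shows that $F_3\le\Phi$.

Now choose $i$ with $b_i\ge2\delta$, that is, $1-b_i\le\lambda$. Then

$$V_{c^i}(a_i)\le F_i+\frac{(1-b_i)^2}{2\lambda}\|g_i\|^2\le\min\Big\{F_i+\frac\lambda2\|g_i\|^2,\ \varphi_i\Big\}.$$

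By (20), $S_iV_{c^i}(a_i)\le\sum_{j\le i}b_j\varphi_j$. For $j>i$ we have $S_j\ge1-\lambda$, so (19) applies with $\mu=\lambda$. It yields $sV_{c^3}(a_3)\le s\Phi$. ∎

**Theorem 4.3.** *Assume (B). Let $\{x_n\}$ be generated by Algorithm 2, where*

$$\beta_n,\gamma_n,\theta_n\in[0,1],\qquad\max\{\beta_n,\gamma_n,\theta_n\}\ge2\delta,$$

*and put $\bar y_n=T_{c_n^3}y_n$. Then:*

(i) *If $N\le n$ is the index of the latest restart, then*
$$\Delta(\bar y_n)\le\frac{\operatorname{dist}(x_1,\Omega)^2}{\delta\,c_n^3\,(n-N+1)^2}.$$

(ii) *$\Psi(\bar y_n)\to\min\Psi$, and $\{x_n\}$ converges weakly to a point of $\Omega$.*

(iii) *If $\nabla\psi_1$ is Lipschitz on bounded sets, then there are finitely many restarts and $\Delta(\bar y_n)=O(1/n^2)$.*

*Proof.* Let $\Phi_n$ be the quantity $\Phi$ of iteration $n$, and put $A_n=s_nt_n^2$.

(i) Apply Lemma 4.2(iii) at $x_n$ with weight $t_n(t_n-1)$, and at $p\in\Omega$ with weight $t_n$. By (7), we obtain (8) with

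$$e_n^+=A_n\Phi_n,\qquad e_n=s_nt_n(t_n-1)V_{c_n^1}(x_n).$$

If $n+1$ is a restart, alternative (b) of Lemma 2.3 holds. Otherwise (14) gives $s_{n+1}t_{n+1}(t_{n+1}-1)=A_n$, and

$$V_{c_{n+1}^1}(x_{n+1})\le V_{c_n^3}(x_{n+1})\le\Phi_n.$$

So alternative (a) holds. Therefore, for $p\in\Omega$,

$$A_n\Phi_n\le\tfrac12\|x_1-p\|^2,\qquad\|u_n-p\|\le\|x_1-p\|.\tag{21}$$

Between restarts, $A_n-A_{n-1}=\sqrt{s_nA_n}$, so $\sqrt{A_n}-\sqrt{A_{n-1}}\ge\frac12\sqrt{s_n}$. Since $A_N=s_N$ and every $s_n\ge2\delta$, it follows that $A_n\ge\frac\delta2(n-N+1)^2$. Now (21) and Lemma 4.2(iv) prove (i).

(ii) By (21) and Lemma 4.2(ii), the points $a_j$ and the vectors $g_j$ of all iterations lie in one bounded set. We show that

$$\Delta(\bar y_n)\to0,\qquad\frac{V_{c_n^3}(x_{n+1})}{c_n^3}\to0.\tag{22}$$

*Case 1: the stepsize is reduced finitely often.* Then $c_n^3$ is eventually constant and $A_n\to\infty$. Thus (22) follows from (21) and Lemma 4.2(iv).

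*Case 2: the stepsize is reduced infinitely often.* Then $c_n^3\to0$. In an iteration $n$ with a reduction, consider the last of the three steps at which a reduction occurs. Let $a$ be its starting point, and put $c=c_n^3$, $w=T_ca$ and $g=a-w$. The stepsize $\hat c=c/\tau$ was rejected, so $\hat w=T_{\hat c}a$ satisfies

$$\delta\|a-\hat w\|<\hat c\,\|\nabla\psi_1(\hat w)-\nabla\psi_1(a)\|.\tag{23}$$

By Lemma 2.2, $\|g\|\le\|a-\hat w\|\le\|g\|/\tau$. Hence the points $\hat w$ are also bounded. Along these iterations, (23) gives $a-\hat w\to0$, and then (B) gives

$$\frac{\|g\|}c\le\frac{\|\nabla\psi_1(\hat w)-\nabla\psi_1(a)\|}{\tau\delta}\to0.$$

By Lemma 4.2(ii), $\Delta(w)\to0$. Consequently,

$$\nu_n:=\frac{V_c(a)}c\le\Delta(w)+\frac{\|g\|^2}{2\lambda c}\to0.$$

The remaining steps of iteration $n$ use the same stepsize $c$. By Lemma 4.2(i), both quantities in (22) are at most $\nu_n$.

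Now let $k>n$ be an iteration that precedes the next iteration with a reduction. It also uses the stepsize $c$. Lemma 4.2(iii) at $x_k$ gives

$$\Phi_k+\frac{\|x_{k+1}-x_k\|^2}{2s_k}\le V_c(x_k)+\frac{\alpha_k^2\|x_k-x_{k-1}\|^2}{2s_k}.$$

For $k=n+1$ we have $\alpha_k=0$. For $k>n+1$ we have $V_c(x_k)\le\Phi_{k-1}$ and

$$\frac{\alpha_k^2}{s_k}\le\frac{t_{k-1}^2}{A_k}\le\frac1{s_{k-1}}.$$

By induction, $\Phi_k\le V_c(x_{n+1})\le c\nu_n$. By Lemma 4.2(iv), both quantities in (22) are at most $\nu_n$ at iteration $k$ as well. This proves (22).

In both cases, $c_n^3\le\sigma$ implies $V_\sigma(x_{n+1})/\sigma\le V_{c_n^3}(x_{n+1})/c_n^3\to0$. Since $V_\sigma$ is weakly lower semicontinuous, $\omega_w(x_n)\subset\Omega$. Lemma 2.3 gives weak convergence.

(iii) Inequality (23) holds in every iteration with a reduction, and the points $a,\hat w$ lie in one ball. Let $K>0$ be a Lipschitz constant of $\nabla\psi_1$ on that ball. Then $c>\tau\delta/K$. Only finitely many reductions can therefore occur, and (i) gives the rate. ∎

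**Corollary 4.4.** *Let $\nabla\psi_1$ be $L$-Lipschitz. In Algorithm 1, take $c_n=c\in(0,1/L)$ and $\beta_n,\gamma_n,\theta_n\in[0,1]$ with $\max\{\beta_n,\gamma_n,\theta_n\}\ge cL$. Let $t_1=1$ and $\alpha_1=0$, and use (14) for $n\ge2$. Then $\{x_n\}$ converges weakly to a point of $\Omega$, and $\Delta(T_cy_n)=O(1/n^2)$.*

*Proof.* By Lemma 2.1, inequality (16), and hence (15), holds with $\delta=cL/2$. The proofs of Theorem 4.3(i) and of Case 1 then apply with $N=1$. ∎

## 5 Application in image restoration problems

The experiments in [19] use the LASSO model

$$\min_{x\in\mathbb R^d}\ \tfrac12\|Bx-y\|_2^2+\varrho\|x\|_1,$$

where $B\ne0$ models the blur, $y$ is the observed image and $\varrho>0$. The objective is coercive, so $\Omega\ne\emptyset$. Here $L=\|B\|^2$, and $T_c$ is a gradient step followed by soft thresholding.

With $c=2/\|B\|^2$, Corollary 3.3 shows that the iterates converge to a solution and that

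$$\Psi(x_{n+1})-\min\Psi\le\frac{2\|B\|^2\operatorname{dist}(x_1,\Omega)^2}{5(n+1)^2}.$$

When $\|B\|$ is unknown, Theorem 4.3 applies. The values $\delta=0.1$ and $\beta_n=\gamma_n=\theta_n=0.99n/(n+1)$ used in [19] satisfy its hypotheses. With them, Algorithm 2 converges and has rate $O(1/n^2)$ at the points $\bar y_n$. The inertia does not have to be made summable after a prescribed number of iterations, as it was in [19]. We report no numerical experiments.

## 6 Conclusions

For the relaxation parameters in (C1), the three steps of the SP-forward–backward algorithm act like one forward–backward step of length up to $5/L$, in the sense of (10). This yields weak convergence and the rate $O(1/n^2)$ under the inertia of FISTA. With the parameters $(\frac23,1,\frac56)$, the result holds for every stepsize up to $2/L$.

With a warm-started linesearch and restarts, weak convergence holds for gradients that are uniformly continuous on bounded sets, provided that one relaxation parameter in each iteration is at least $2\delta$. The rate $O(1/n^2)$ is retained when the gradient is Lipschitz on bounded sets.

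We have not determined the exact stepsize threshold for convergence under (2). For three unrelaxed steps, it lies between $5/(3L)\approx1.667/L$ and $(1+3^{-1/3})/L\approx1.693/L$.

## References

1. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
2. Attouch, H., Cabot, A.: Convergence of a relaxed inertial forward–backward algorithm for structured monotone inclusions. Appl. Math. Optim. **80**, 547–598 (2019)
3. Attouch, H., Cabot, A.: Convergence rate of a relaxed inertial proximal algorithm for convex minimization. Optimization **69**, 1281–1312 (2020)
4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
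6. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward–backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016)
7. Boţ, R.I., Fadili, J., Nguyen, D.-K.: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025)
8. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968–982 (2015)
9. Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. **145**, 451–482 (2014)
10. Huang, Y., Dong, Y.: New properties of forward–backward splitting and a practical proximal-descent algorithm. Appl. Math. Comput. **237**, 60–68 (2014)
11. Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025)
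12. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791
13. O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**, 715–732 (2015)
14. Phuengrattana, W., Suantai, S.: On the rate of convergence of Mann, Ishikawa, Noor and SP-iterations for continuous functions on an arbitrary interval. J. Comput. Appl. Math. **235**, 3006–3014 (2011)
15. Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**, 2153–2181 (2017)
16. Scheinberg, K., Goldfarb, D., Bai, X.: Fast first-order methods for composite convex optimization with backtracking. Found. Comput. Math. **14**, 389–417 (2014)
17. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. **27**, 1283–1313 (2017)
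18. Teboulle, M., Vaisbourd, Y.: An elementary approach to tight worst case complexity analysis of gradient based methods. Math. Program. **201**, 63–96 (2023)
19. Yatakoat, P., Suantai, S., Hanjing, A.: On some accelerated optimization algorithms based on fixed point and linesearch techniques for convex minimization problems with applications. Adv. Contin. Discrete Models (2022). https://doi.org/10.1186/s13662-022-03698-5
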